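# Least-Squares Identification under Heavy-Tailed Noise: An Elementary Single-Trajectory Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Shin (2026) showed that least squares identifies an exponentially stable vector autoregression from one trajectory of length $T$ with error $\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p})$, provided the $r$-dimensional noise has a finite moment of order $p>2$. We prove their theorem from two variance computations, the triangle inequality, and Markov's inequality. The proof needs no mixing time, blocking, or matrix concentration, and the resulting prefactor depends only on the system constants. Repeating the argument with $p$th moments in place of variances also recovers the explicit sample size requirement in their appendix, up to a constant depending on $p$, and removes the factor $T^{1/p}$ from their error bound.

## 1 Introduction

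A controller designed from data inherits the error of the model fitted to those data. For linear systems the standard fitting method is ordinary least squares (OLS), and the data often consist of one trajectory. Finite-sample guarantees in this setting usually assume that the noise has exponentially decaying tails.

Yang and Shin (2026) obtained a guarantee that requires only a moment of order $p>2$. Their proof cuts the impulse response at a mixing time $k$ and stacks $k$ consecutive noise vectors. It sorts the stacked vectors into $k$ groups of independent terms, truncates them, and applies matrix concentration to each group. Boundary terms and the tail of the impulse response are estimated separately. This leads to the question we study: *how much of this machinery does the theorem need?*

**Contributions.** We show that second-moment calculations suffice. The proof rests on two observations.

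1. The two matrices in the OLS error are weighted sums of lagged noise products, and the weights are summable. If each lagged sum is bounded in $L^2$, the triangle inequality handles all lags at once. Neither a mixing time nor a union bound over lags is needed.
2. Squares of the noise may have infinite variance, but they occur only in positive semidefinite terms of the Gram matrix. That matrix needs only a lower bound, so large squares can be discarded. Every other product has independent factors and therefore finite variance.

Theorem 1 gives the main theorem of Yang and Shin under the same hypotheses. Its complete proof is in Appendices A and B and invokes no outside result.

Their theorem leaves its polynomials unspecified, but their proof produces particular ones. Theorem 2 shows that our method matches these too, and improves the rate to $r^{1/2}T^{-1/2}$ up to a logarithm of $r$. This supplement uses the matrix Bernstein inequality, on which their proof also rests. Theorem 1 does not depend on it.

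**Related Work.** The closest work is Yang and Shin (2026). We keep their model, their assumptions, and their expansion of the OLS error in lagged noise products. Our proof differs in how that expansion is estimated. Earlier finite-sample analyses treat light-tailed noise (Simchowitz et al., 2018) and sub-Weibull noise (Faradonbeh et al., 2018).

Both observations above have precedents. Separating squares from cross products, and treating the latter by their variance, is a classical device in the asymptotic theory of linear processes (Anderson and Walker, 1964; Brockwell and Davis, 1991, Section 7.3). For independent samples, the smallest eigenvalue of a sample covariance is known to require weaker tail assumptions than the largest (Srivastava and Vershynin, 2013; Koltchinskii and Mendelson, 2015; Oliveira, 2016). We combine these ideas into a finite-sample argument that is free of the state dimension.

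Two recent papers also bound the noise–regressor product through its moments. Liu et al. (2026) use its variance for scalar infinite-order autoregressive models with exogenous input (ARX), and control the Gram matrix by small-ball and covering arguments. Zhou and Tu (2026) use noncommutative martingale inequalities to obtain instance-specific rates under sub-Gaussian noise. The results that assume only finitely many moments compare as follows.

- Yang and Shin (2026): finite sample; mixing time, blocking, and matrix concentration; error $\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p})$.
- Liu et al. (2026): asymptotic; scalar ARX fit of order $q$; small-ball method and covering; error $O_{\mathbb P}((q/T)^{1/2})$ plus a truncation term.
- **This work**: finite sample; error $\mathcal O(r^{1/2}T^{-1/2+1/p})$ from variances alone, and $\widetilde{\mathcal O}(r^{1/2}T^{-1/2})$ with matrix Bernstein.

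**Organization.** Section 2 describes the model. Section 3 reduces the estimation error to moments of lagged noise sums. Section 4 states the main result, Section 5 refines it, and Section 6 concludes. The proofs are in Appendices A–C.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1(\cdot)$ for an indicator. For a random matrix $X$, we set $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$.

## 2 Problem Formulation

The states $z_0,\dots,z_T\in\mathbb R^d$ are generated by

$$
z_0=\Psi\xi_0,\qquad z_t=\Theta z_{t-1}+\Psi\xi_t,\quad t=1,\dots,T. \tag{1}
$$

Here $\Theta\in\mathbb R^{d\times d}$ and $\Psi\in\mathbb R^{d\times r}$ are unknown, and $\xi_t\in\mathbb R^r$ is the noise. We set $\xi_t=0$ for $t<0$. The OLS estimator is

$$
\widehat\Theta\in\arg\min_{A\in\mathbb R^{d\times d}}\sum_{t=1}^T\|z_t-Az_{t-1}\|^2 .
$$

Given $\delta\in(0,1)$, we seek a bound on $\|\widehat\Theta-\Theta\|$ that fails with probability at most $\delta$ and does not involve $d$.

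## 3 Reduction Lemma for Error Bounds

Our first assumption is Assumption 1 of Yang and Shin (2026). Write $H_i=\Theta^i\Psi$ for the impulse response.

**Assumption 1.** There are $L,\sigma,\beta>0$, $\alpha\in(0,1)$, and a positive integer $\bar t_c$ with the following properties.

- (a) **Noise:** $\xi_0,\dots,\xi_T$ are i.i.d., with $\mathbb E\xi_t=0$ and $\mathbb E\xi_t\xi_t^\top=I$.
- (b) **Stability:** $\|\Theta^t\|\le L\alpha^t$ for all $t\ge0$.
- (c) **Noise gain:** $\Psi\Psi^\top\preceq\sigma^2I$.
- (d) **Excitation:** $\sum_{i=0}^{\bar t_c-1}H_iH_i^\top\succeq\beta^2I$.

We abbreviate

$$
h=\frac{\sigma L}{1-\alpha},\qquad \Lambda=\frac{h^2}{\beta^2},\qquad \Gamma=\frac{8\sigma h}{\beta^2}=\frac{8\sigma^2L}{(1-\alpha)\beta^2}.
$$

Parts (b) and (c) give $\sum_{i\ge0}\|H_i\|\le h$, which is our only use of stability. Part (d) then gives $\Lambda\ge1$.

Next, define the lagged noise sums

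$$
Q_{ij}=\sum_{t=0}^{T-1}\xi_{t-i}\xi_{t-j}^\top,\qquad -1\le i,j\le T-1 .
$$

For a level $b>0$, define truncated versions of the diagonal sums by

$$
Y_t=\xi_t\xi_t^\top\,\mathbf 1(\|\xi_t\|^2\le b),\qquad P_i=\sum_{t=0}^{T-1-i}Y_t,\qquad 0\le i\le T-1 .
$$

The inequality $Q_{ii}\succeq P_i$ holds on every sample path. We therefore never need the event that all noise vectors are small.

**Assumption 2 (Moments of lagged sums).** There are $b>0$, $s\ge1$, and $0<\epsilon\le\eta$ such that

$$
\mathbb EY_0\succeq\tfrac12I,\qquad
\|Q_{ij}\|_{L^s}\le\epsilon\ \text{ for all } i\ne j,\qquad
\|P_i-\mathbb EP_i\|_{L^s}\le\eta\ \text{ for all } i .
$$

Each condition concerns a single $r\times r$ matrix. Nothing is assumed about the joint behavior of different lags.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose that*

$$
T\ge2\bar t_c,\qquad \eta\le\Big(\frac\delta2\Big)^{1/s}\frac{T}{8\Lambda}. \tag{2}
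$$

*With probability at least $1-\delta$, the OLS solution is unique and*

$$
\|\widehat\Theta-\Theta\|\le\Gamma\Big(\frac2\delta\Big)^{1/s}\frac{\epsilon}{T}. \tag{3}
$$

The two parameters play different roles. The bound $\eta$ on the squares determines how long the trajectory must be. The error itself depends only on the bound $\epsilon$ on products of independent noise vectors.

The proof is in Appendix A. It replaces each $Q_{ii}$ in the Gram matrix by the smaller $P_i$, bounds the mean of the result from below by excitation, and bounds the fluctuation by the triangle inequality in $L^s$.

## 4 Sample Complexity Bounds under a $p$th Moment Condition

We now assume that, for some $p>2$ and $\kappa>0$,

$$
\mathbb E\|\xi_t\|^p\le\kappa r^{p/2},\qquad t=0,\dots,T. \tag{4}
$$

Since $\mathbb E\|\xi_t\|^2=r$, Jensen's inequality forces $\kappa\ge1$.

**Sketch of verifying Assumption 2.** Take $s=2$. For $i\ne j$, the summands of $Q_{ij}$ are orthogonal, so their variances add. The same is true of $P_i-\mathbb EP_i$. Condition (4) serves only to name a level $b$ that retains half of the noise covariance.

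**Main Result.**

**Theorem 1 (Sample complexity under a $p$th moment).** *Let Assumption 1 and (4) hold, let $\delta\in(0,1)$, and put $b=(2\kappa r^{p/2})^{2/(p-2)}$. If*

$$
T\ge\max\Big\{2\bar t_c,\ \frac{128\Lambda^2rb}{\delta},\ \Big(\frac{2r}{\delta}\Big)^{p/2}\Big\}, \tag{5}
$$

*then, with probability at least $1-\delta$, the OLS solution is unique and*

$$
\|\widehat\Theta-\Theta\|\ \le\ \Gamma\, r\Big(\frac{2}{\delta T}\Big)^{1/2}\ \le\ \Gamma\,r^{1/2}\,T^{-1/2+1/p}. \tag{6}
$$

The proof is in Appendix B. To compare statements, let

$$
\mathcal S=\{L,\ \sigma,\ 1/(1-\alpha),\ 1/\log(1/\alpha),\ 1/\beta,\ \bar t_c\}.
$$

Under the same hypotheses, Theorem 1 of Yang and Shin (2026) asserts that there are $p$-dependent polynomials for which $T\ge\mathrm{poly}_1(\mathcal S,r,1/\delta,\kappa)$ implies

$$
\|\widehat\Theta-\Theta\|\le\mathrm{poly}_2(\mathcal S,\log T,\log r,1/\delta,\kappa)\,r^{1/2}T^{-1/2+1/p}
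$$

with probability at least $1-\delta$.

This follows from our theorem. The constants $\Lambda$ and $\Gamma$ are monomials in $\mathcal S$, so we may take $\mathrm{poly}_2=\Gamma$. Since $r,\kappa,1/\delta\ge1$, adding the three terms in (5) and rounding their exponents up gives $\mathrm{poly}_1$.

**Remark 1.** The third term in (5) is used only for the second inequality in (6). The first inequality also holds without (4), for any $b\ge r$ with $\mathbb EY_0\succeq\frac12I$. Such a level exists by dominated convergence. Hence the rate $T^{-1/2}$ holds under finite variance alone, with a threshold that depends on the noise law through $b$.

**Remark 2.** Yang and Shin (2026, Theorem 2) verify Assumption 1 for a class of ARX models. Our bounds therefore apply to that class as well.

## 5 Refinement: Explicit Dependence on the Parameters

The threshold (5) can have higher degree in $r$ and $1/\delta$ than the one in Appendix D of Yang and Shin (2026). Applying Lemma 1 with $s=p$ removes this difference.

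**Theorem 2.** *Let Assumption 1 and (4) hold, let $\delta\in(0,1)$, and put $\rho=p+\log(2r)$. If $T\ge2\bar t_c$ and*

$$
T^{1/2-1/p}\ge144\,\Lambda\Big(\frac{2\kappa}{\delta}\Big)^{1/p}(\rho r)^{1/2}, \tag{7}
$$

*then, with probability at least $1-\delta$, the OLS solution is unique and*

$$
\|\widehat\Theta-\Theta\|\le18\,\Gamma\Big(\frac{2\kappa}{\delta}\Big)^{1/p}(\rho r)^{1/2}\,T^{-1/2}. \tag{8}
$$

The proof is in Appendix C. For the comparison, let $k$ be the mixing time of Yang and Shin, and let $\ell=\log(8rk^2/\delta)$, so that $\rho\le p\ell$. Their conditions include $T\ge\max\{2\bar t_c,4k\}$ and $k\ge1+\log T/\log(1/\alpha)$, which give $k\ge1/(1-\alpha)$. Their explicit threshold therefore implies

$$
T^{1/2-1/p}\ge16\,\Lambda\,(2\kappa/\delta)^{1/p}(\ell r)^{1/2}.
$$

The leading term of their error bound is

$$
2\,\Gamma\,(2\kappa/\delta)^{1/p}\,k^{1+1/p}\,(\ell r)^{1/2}\,T^{-1/2+1/p}.
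$$

Up to a factor $9\sqrt p$ in each display, (7) asks no more than their threshold, and (8) improves their error by $k^{1+1/p}T^{1/p}$. In particular, the factor $T^{1/p}$ is unnecessary, as their simulations suggested.

## 6 Conclusion

The heavy-tailed OLS bound follows from summability of the impulse response, positivity of the noise squares, and orthogonality of the remaining noise products. Higher moments and matrix concentration serve only to sharpen the dependence on $r$ and $\delta$. The argument needs $\sum_i\|H_i\|<\infty$ and finite noise variance, so it does not cover marginally stable systems or $p<2$.

## Appendix A. Proof of Lemma 1

All sums in this appendix run over $\{0,\dots,T-1\}$.

**Decomposition of the error.** By (1), $z_t=\sum_iH_i\xi_{t-i}$ for $t<T$. Hence

$$
G:=\sum_tz_tz_t^\top=\sum_{i,j}H_iQ_{ij}H_j^\top,\qquad
M:=\sum_t\xi_{t+1}z_t^\top=\sum_jQ_{-1,j}H_j^\top .
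$$

When $G\succ0$, the normal equations have a unique solution, and $\widehat\Theta-\Theta=\Psi MG^{-1}$.

**Lower bound on $G$.** Since $Q_{ii}\succeq P_i$,

$$
G\succeq\sum_iH_i(\mathbb EP_i)H_i^\top+R,\qquad
R:=\sum_iH_i(P_i-\mathbb EP_i)H_i^\top+\sum_{i\ne j}H_iQ_{ij}H_j^\top .
$$

Every $\mathbb EP_i=(T-i)\,\mathbb EY_0$ is positive semidefinite, and $\mathbb EP_i\succeq\frac T4I$ for $i<\bar t_c\le T/2$. Assumption 1(d) therefore gives

$$
G\succeq\tfrac14\beta^2T\,I+R .
$$

**Final bound.** Since $\sum_i\|H_i\|\le h$ and $\epsilon\le\eta$, the triangle inequality in $L^s$ gives

$$
\|R\|_{L^s}\le h^2\eta,\qquad\|M\|_{L^s}\le h\epsilon .
$$

Apply Markov's inequality to $\|R\|^s$ and to $\|M\|^s$, and use (2). With probability at least $1-\delta$, both

$$
\|R\|\le(2/\delta)^{1/s}h^2\eta\le\tfrac18\beta^2T
\qquad\text{and}\qquad
\|M\|\le(2/\delta)^{1/s}h\epsilon
$$

hold. On this event $G\succeq\frac18\beta^2T\,I$. Thus $\|\widehat\Theta-\Theta\|\le8\sigma\|M\|/(\beta^2T)$, which gives (3). $\square$

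## Appendix B. Proof of Theorem 1

We verify Assumption 2 with $s=2$.

**Truncation level.** For any $b>0$, condition (4) gives

$$
\|I-\mathbb EY_0\|\le\mathbb E\big[\|\xi_0\|^2\,\mathbf 1(\|\xi_0\|^2>b)\big]\le\kappa r^{p/2}b^{1-p/2}. \tag{9}
$$

For the chosen $b$, the right side equals $1/2$, so $\mathbb EY_0\succeq\frac12I$. Also $b\ge r$, because $\kappa\ge1$.

**Off-diagonal sums.** Since $Q_{ji}=Q_{ij}^\top$, we may assume $i<j$. Let $X_t=\xi_{t-i}\xi_{t-j}^\top$. Its two factors are independent, so $\mathbb E\|X_t\|_F^2\le r^2$. For $t'<t$, the centered vector $\xi_{t-i}$ has a larger index than the other three vectors in $X_t$ and $X_{t'}$, so it is independent of them. Hence $\mathbb E\operatorname{tr}(X_t^\top X_{t'})=0$, and

$$
\mathbb E\|Q_{ij}\|_F^2\le r^2T .
$$

**Diagonal sums.** The $Y_t$ are i.i.d. and $\|Y_0\|_F^2\le b\|\xi_0\|^2$. Therefore

$$
\mathbb E\|P_i-\mathbb EP_i\|_F^2\le T\,\mathbb E\|Y_0\|_F^2\le rbT .
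$$

**Combining the bounds.** Since $\|\cdot\|\le\|\cdot\|_F$, Assumption 2 holds with $\epsilon=rT^{1/2}$ and $\eta=(rbT)^{1/2}\ge\epsilon$. The first two terms of (5) are exactly the conditions (2), so Lemma 1 gives the first inequality in (6). The third term of (5) says that $(2r/\delta)^{1/2}\le T^{1/p}$, which gives the second. $\square$

## Appendix C. Proof of Theorem 2

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_t$ be finitely many independent, centered $r\times r$ random matrices with

$$
\sum_t\mathbb EX_tX_t^\top\preceq vI,\qquad\sum_t\mathbb EX_t^\top X_t\preceq vI . \tag{10}
$$

If $\|X_t\|\le K$ almost surely, then for all $x\ge0$,

$$
\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge x\Big)\le2r\exp\Big(-\frac{x^2/2}{v+Kx/3}\Big).
$$

Its consequence below is a known matrix Rosenthal inequality (Chen et al., 2012). Jirak et al. (2024) derive sharper versions, also by truncation. We include a proof to obtain explicit constants.

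**Lemma 2.** *Let $p\ge2$ and $\rho=p+\log(2r)$. Let $X_t$ be finitely many independent, centered $r\times r$ random matrices satisfying (10) and $\sum_t\mathbb E\|X_t\|^p\le m^p$, where $m>0$. Then*

$$
\Big\|\sum_tX_t\Big\|_{L^p}\le2(\rho v)^{1/2}+7\rho m .
$$

*Proof.* Let $B_t=X_t\mathbf 1(\|X_t\|\le m)$ and $W_t=X_t-B_t$, so that $X_t=(B_t-\mathbb EB_t)+(W_t-\mathbb EW_t)$.

The matrices $B_t-\mathbb EB_t$ satisfy (10) and have norm at most $2m$. By Bernstein's inequality, the norm of their sum exceeds $g(u)=2(vu)^{1/2}+3mu$ with probability at most $2re^{-u}$. This norm is thus stochastically dominated by $g(U)$, where $U-\log(2r)$ is a standard exponential variable. Since $\|U\|_{L^p}\le\rho$, the sum has $L^p$ norm at most $2(\rho v)^{1/2}+3\rho m$.

Let $N$ count the nonzero $W_t$. Markov's inequality gives $\mathbb EN\le1$, so $\mathbb Ee^N\le e^{e-1}$ by independence. From $x^p\le(p/e)^pe^x$ we get $\mathbb E(1+N)^p\le(2p)^p$. Let $N_t\le N$ be the same count with index $t$ omitted; it is independent of $W_t$. Hölder's inequality gives

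$$
\mathbb E\Big(\sum_t\|W_t\|\Big)^p
\le\sum_t\mathbb E\big[N^{p-1}\|W_t\|^p\big]
=\sum_t\mathbb E(1+N_t)^{p-1}\,\mathbb E\|W_t\|^p\le(2pm)^p .
$$

Centering at most doubles an $L^p$ norm, so $\|\sum_t(W_t-\mathbb EW_t)\|_{L^p}\le4pm\le4\rho m$. Adding the two bounds proves the lemma. $\square$

*Proof of Theorem 2.* We verify Assumption 2 with

$$
s=p,\qquad b=r(\kappa T)^{2/p},\qquad \epsilon=18\kappa^{1/p}(\rho rT)^{1/2},\qquad \eta=18(\rho bT)^{1/2}\ge\epsilon .
$$

**Truncation level.** With these choices, (7) is exactly the second condition in (2). Since $\Lambda\ge1$, it implies $\rho b\le T$. Also $\kappa r^{p/2}=b^{p/2}/T$, so the right side of (9) equals $b/T\le1/2$.

**Off-diagonal sums.** The summands of $Q_{ij}$ with indices $t\ne t'$ share a noise vector only if $|t-t'|=|i-j|$. Splitting by the parity of $\lfloor t/|i-j|\rfloor$ therefore gives two sums, each with independent, centered terms.

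Every term $X$ that is not identically zero satisfies $\mathbb EXX^\top=\mathbb EX^\top X=rI$ and $\mathbb E\|X\|^p\le\kappa^2r^p$. Apply Lemma 2 to each sum, with $v=rT$ and $m=(T\kappa^2r^p)^{1/p}=\kappa^{1/p}(rb)^{1/2}$. Using $\rho b\le T$ and $\kappa\ge1$, we obtain

$$
\|Q_{ij}\|_{L^p}\le4(\rho rT)^{1/2}+14\rho\kappa^{1/p}(rb)^{1/2}\le\epsilon .
$$

**Diagonal sums.** We have $\mathbb E(Y_t-\mathbb EY_t)^2\preceq\mathbb EY_t^2\preceq bI$ and $\mathbb E\|Y_t\|^p\le b^{p/2}\kappa r^{p/2}=b^p/T$. Lemma 2 with $v=bT$ and $m=2b$ gives

$$
\|P_i-\mathbb EP_i\|_{L^p}\le2(\rho bT)^{1/2}+14\rho b\le\eta .
$$

**Combining the bounds.** Assumption 2 and (2) both hold, so Lemma 1 applies. Substituting $\epsilon$ into (3) gives (8). $\square$
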